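\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of a Corrected Utility Bound for Collaborative Convex Machine Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Wu, Farokhi, Smith, and Kaafar on learning from the differentially-private gradients of several data owners. For smooth strongly convex costs, it bounds the excess cost by an arbitrary tolerance $\varepsilon$ plus a term that decays quadratically in the number of records and in the privacy budgets. The statement leaves the step-size constant $\rho$ unspecified. For fixed $\rho$ it is false, so it cannot be proved as printed. We prove both of its inequalities, with the original algorithm and constants, for every $\rho$ above a threshold that depends on $\varepsilon$ but not on the dataset sizes or the budgets. The proof expands one square and sums two series. A refinement lowers the threshold to order $\log^3(1/\varepsilon)$, and our counterexample shows that this order is best possible. The same square also gives the bound with a constant independent of $\varepsilon$, once the step sizes and the division of the budget are changed.
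\end{abstract}

\section{Introduction}

\subsection{Motivation and Contributions}
Organizations that cannot pool their records can still train a joint machine learning (ML) model by releasing gradients under differential privacy (DP). Before they agree to do so, they need an estimate of the accuracy that the noise will cost. Wu, Farokhi, Smith, and Kaafar~\cite[Theorem~2]{wu} give such an estimate for gradient descent with step sizes $\rho/(T^2k)$, where $k$ is the iteration and $T$ is the horizon. With $n$ records in total and budgets $\epsilon_\ell$, they assert that a large enough $T$ brings the excess cost below a multiple of $\rho n^{-2}\sum_\ell\epsilon_\ell^{-2}$ plus any prescribed $\varepsilon>0$.

Our aim is a simpler proof of this theorem, but the statement must be corrected first. The steps add up to at most $\rho(1+\ln T)/T^2$. For fixed $\rho$, a long horizon therefore leaves the model almost where it started. We keep the algorithm, the assumptions on the cost, and the two inequalities, and we add a lower bound on $\rho$. This added hypothesis is the only respect in which we fall short of the printed statement, and we show that it is necessary.

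The argument in~\cite{wu} combines a descent inequality, a stopping index shown to be finite by contradiction, the Polyak--\L{}ojasiewicz inequality, and a conversion from costs to distances. We follow only the mean squared distance to the minimizer. The simplification is that the noise of all iterations can just be added up. The squared steps cancel the factor $T^2$ in the noise variance, and $\sum_k k^{-2}\le2$ then gives the required term.

The contributions are as follows:
\begin{itemize}
\item We prove the corrected theorem in a few lines, and for the last iterate rather than the best one; see Theorem~\ref{tho:main}. Its whole proof is Appendix~\ref{proof:main}, which uses none of our other theorems.
\item We disprove the statement for every fixed $\rho$, and show that the worst-case threshold on $\rho$ has order $\log^3(1/\varepsilon)$; see Theorems~\ref{tho:sharp} and~\ref{tho:lower}.
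\item We recover the inverse-square law announced in~\cite{wu}, with no logarithmic loss, for a constant step size and a known geometric division of the budget; see Theorem~\ref{tho:fixed}.
\end{itemize}

\subsection{Related Work}
\textbf{Stochastic Approximation.} The recursion for the mean squared distance that we use is classical; see Nemirovski et al.~\cite[Section~2.1]{nemirovski} and Bach and Moulines~\cite{bach}. These are the closest arguments to ours. They derive rates in $k$ for steps proportional to $1/k$, which requires tracking how past noise is damped. Our main proof does not need this. Our counterexample follows the use of a scalar quadratic in~\cite{nemirovski} to show the effect of steps that are too small. Large initial steps cause an expanding phase before the contracting one, as studied in~\cite{bach,yang}, and we use the same split for Theorem~\ref{tho:sharp}.

\textbf{Private and Collaborative ML.} Bassily, Smith, and Thakurta~\cite{bassily} give upper and lower bounds with inverse-square scaling for strongly convex losses on a single dataset. Lowy and Razaviyayn~\cite{lowy} treat several owners without a trusted server, and point out that the bound of~\cite{wu} comes with no guarantee on the number of rounds. An asynchronous variant of~\cite{wu}, which we do not examine, appears in~\cite{farokhi}. We know of no earlier counterexample to \cite[Theorem~2]{wu} and of no other proof of it.

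\textbf{Non-Uniform Privacy Budgets.} Huang, Mitra, and Vaidya~\cite{huang} use geometrically decaying Laplace noise in distributed optimization. Kuru et al.~\cite{kuru} optimize the division of a pure DP budget over the iterations. Hong, Wang, and Zhou~\cite{hong} show that a geometric schedule removes a logarithmic factor under concentrated DP. Theorem~\ref{tho:fixed} applies their idea to the present model, and we claim no novelty for the schedule.

\subsection{Paper Organization}
Section~\ref{sec:setup} recalls the model and the algorithm. Section~\ref{sec:theory} states the performance bounds, and Section~\ref{sec:example} gives the counterexample. Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Training on Distributed Data with DP Gradients}\label{sec:setup}

\subsection{Setup}
Owner $\ell\in\mathcal{N}:=\{1,\dots,N\}$ holds a set $\mathcal{D}_\ell\subseteq\mathbb{X}\times\mathbb{Y}$ of $n_\ell$ records. These sets are disjoint, and $n:=\sum_\ell n_\ell$. For a model $\mathfrak{M}$, a regularizer $g_1$, and a loss $g_2$, a learner seeks the minimizer $\theta^*$ over $\mathbb{R}^p$ of the cost
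\begin{align*}
f(\theta):=g_1(\theta)+\frac1n\sum_{\ell\in\mathcal{N}}\sum_{(x,y)\in\mathcal{D}_\ell}g_2(\mathfrak{M}(x;\theta),y).
\end{align*}
The following assumptions, taken from~\cite{wu}, hold throughout.

\begin{assumption}\label{assum:f}
Each summand of $f$ is convex in $\theta$. The function $f$ is $L$-strongly convex and has a $\lambda$-Lipschitz gradient.\footnote{Convex functions with a differentiable sum are differentiable, so the sub-gradients of~\cite{wu} are gradients here.}
\end{assumption}

\begin{assumption}\label{assum:xi}
$\|\nabla_\theta g_2(\mathfrak{M}(x;\theta),y)\|_1\le\Xi$ for all $\theta$ and all $(x,y)\in\mathbb{X}\times\mathbb{Y}$.
\end{assumption}

Assumption~\ref{assum:xi} is needed only for privacy. In the performance bounds, $\Xi$ is merely the number that sets the noise level.

\begin{definition}[Differential Privacy]
Owner $\ell$ is $\epsilon_\ell$-differentially private if replacing one record of $\mathcal{D}_\ell$ multiplies the probability of any measurable set of its response sequences by at most $\exp(\epsilon_\ell)$.
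\end{definition}

We fix a starting point $\theta[1]$, chosen without reference to the data, and a number $R>0$ with $\|\theta[1]-\theta^*\|_2\le R$. We write
\begin{align*}
\kappa:=\frac{\lambda}{L}\ge1,\qquad V:=\frac{8\Xi^2}{n^2}\sum_{\ell\in\mathcal{N}}\frac1{\epsilon_\ell^2}.
\end{align*}

\subsection{Algorithm}
In round $k=1,\dots,T-1$, each owner spends a share $\alpha_k>0$ of its budget. Owner $\ell$ reports
\begin{align}\label{eqn:response}
\overline{\mathfrak{Q}}_\ell[k]:=\frac1{n_\ell}\sum_{(x,y)\in\mathcal{D}_\ell}\!\!\nabla_\theta g_2(\mathfrak{M}(x;\theta[k]),y)+w_\ell[k].
\end{align}
The coordinates of $w_\ell[k]$ are centered Laplace variables of scale $2\Xi/(n_\ell\epsilon_\ell\alpha_k)$, independent across coordinates, owners, and rounds. The next statement is the standard Laplace mechanism with composition~\cite{dwork}.

\begin{theorem}\label{tho:privacy}
If $\sum_{k<T}\alpha_k\le1$, every owner $\ell$ is $\epsilon_\ell$-differentially private.
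\end{theorem}

\begin{proof} See Appendix~\ref{proof:privacy}.
\end{proof}

The learner takes a step of size $\rho_k$ against the direction $\nabla g_1(\theta[k])+\sum_\ell(n_\ell/n)\overline{\mathfrak{Q}}_\ell[k]$. Thus
\begin{align}\label{eqn:update}
\theta[k+1]=\theta[k]-\rho_k\big(\nabla f(\theta[k])+w[k]\big),
\end{align}
where $w[k]:=\sum_\ell(n_\ell/n)w_\ell[k]$ is independent of $\theta[k]$. A Laplace variable of scale $b$ has variance $2b^2$, so
\begin{align}\label{eqn:noise}
\E\{w[k]\}=0,\qquad \E\{\|w[k]\|_2^2\}=pV/\alpha_k^2.
\end{align}
Algorithm~\ref{alg:wu} is Algorithm~1 of~\cite{wu}. Algorithm~\ref{alg:geo} is a variant that we use only in Theorem~\ref{tho:fixed}. Theorem~\ref{tho:privacy} covers both.

\begin{algorithm}[t]
\caption{\label{alg:wu} DP gradient descent of Wu et al.~\cite{wu}.}
\begin{algorithmic}[1]
\REQUIRE $T$, $\rho$, $\theta[1]$
\FOR{$k=1,\dots,T-1$}
\STATE Owners report~\eqref{eqn:response} with $\alpha_k=1/T$
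\STATE Learner applies~\eqref{eqn:update} with $\rho_k=\rho/(T^2k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\label{alg:geo} DP gradient descent with geometric shares.}
\begin{algorithmic}[1]
\REQUIRE $T$, $L$, $\lambda$, $\theta[1]$
\STATE Set $q=1-1/(3\kappa^2)$
\FOR{$k=1,\dots,T-1$}
\STATE Owners report~\eqref{eqn:response} with $\alpha_k=(1-q)q^{T-1-k}$
\STATE Learner applies~\eqref{eqn:update} with $\rho_k=L/\lambda^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Bounding the Performance of the Trained Model}\label{sec:theory}
Theorem~2 of~\cite{wu} asserts that, for each $\varepsilon>0$, some horizon $T$ makes Algorithm~\ref{alg:wu} satisfy
\begin{align}
\min_{1\le k\le T}\E\{f(\theta[k])\}-f(\theta^*)&\le\frac{\rho V}{L}+\varepsilon,\label{eqn:cost}\\
\min_{1\le k\le T}\E\{\|\theta[k]-\theta^*\|_2^2\}&\le\frac{4\rho V}{L^2}+\frac{\varepsilon}{4L}.\label{eqn:dist}
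\end{align}
No condition on $\rho$ is given. If $\rho$ is fixed in advance, the assertion fails, as Section~\ref{sec:example} shows. If $\rho$ may depend freely on $V$, it says nothing, because $T=1$ works whenever $\rho\ge L\lambda R^2/(2V)$. To describe how accuracy scales with the dataset sizes and the budgets, the bounds must hold with $\rho$ independent of them. Our main result provides this.

\begin{theorem}\label{tho:main}
For every $\varepsilon>0$ there is $\rho_0$, depending only on $\varepsilon,L,\lambda,p,R$, such that for every $\rho\ge\rho_0$ Algorithm~\ref{alg:wu} satisfies~\eqref{eqn:cost} and~\eqref{eqn:dist} with
\begin{align*}
T=\Big\lceil\sqrt{\rho/c_0}\,\Big\rceil,\qquad c_0:=\min\Big\{\frac{L}{\lambda^2},\frac1{pL\lambda}\Big\}.
\end{align*}
Both bounds hold at the last iterate, $k=T$.
\end{theorem}

\begin{proof} See Appendix~\ref{proof:main}.
\end{proof}

The proof gives a threshold that is polynomial in $1/\varepsilon$. A shorter horizon, and hence larger steps, reduces it to the best possible order.

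\begin{theorem}\label{tho:sharp}
Let $\varepsilon>0$ and $\Lambda:=\max\{1,p\lambda,\ln(4\lambda R^2/\varepsilon)\}$. Algorithm~\ref{alg:wu} satisfies~\eqref{eqn:cost} and~\eqref{eqn:dist} whenever
\begin{align*}
\rho\ge\frac{128L}{\lambda^2}e^{12\kappa^2}\Lambda^3,\qquad
T=\Big\lceil e^{2\kappa^2}(4\lambda^2\rho/L)^{1/3}\Big\rceil.
\end{align*}
\end{theorem}

\begin{proof} See Appendix~\ref{proof:sharp}.
\end{proof}

With $\varepsilon=V$ and the least admissible $\rho$, the best iterate of Algorithm~\ref{alg:wu} has expected excess cost $O(V\log^3(1/V))$ as $V\to0$, for fixed $L,\lambda,p,R$. Algorithm~\ref{alg:geo} removes the logarithm. It also restores the order of quantifiers in~\cite{wu}: a single constant serves for all $\varepsilon$, and only the horizon grows.

\begin{theorem}\label{tho:fixed}
For every $\varepsilon>0$ and every horizon $T\ge1+\kappa^2\ln(1+4\lambda R^2/\varepsilon)$, Algorithm~\ref{alg:geo} satisfies~\eqref{eqn:cost} and~\eqref{eqn:dist} at $k=T$, with $\rho=14p\kappa^3$ on the right-hand sides.
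\end{theorem}

\begin{proof} See Appendix~\ref{proof:fixed}.
\end{proof}

\section{Necessity of the Condition on the Step Size}\label{sec:example}

\subsection{Instance Description}
Let $N=p=1$, $\mathbb{X}=[0,3]$, $\mathbb{Y}=\mathbb{R}$, and $h\in[1,2]$. Take $\mathfrak{M}(x;\theta)=x\theta$, $g_2(v,y)=y-v$, and $g_1(\theta)=h\theta^2/2$. The dataset has $n$ distinct inputs with mean $h$, and all outputs are zero. We start at $\theta[1]=0$. Then $\theta^*=1$ and
\begin{align*}
f(\theta)-f(\theta^*)=h(\theta-1)^2/2.
\end{align*}
All assumptions hold with $L=R=1$, $\lambda=2$, and $\Xi=3$. Taking expectations in~\eqref{eqn:update} for Algorithm~\ref{alg:wu} gives
\begin{align}\label{eqn:product}
1-\E\{\theta[k]\}=P_k:=\prod_{j=1}^{k-1}\Big(1-\frac{h\rho}{jT^2}\Big).
\end{align}
By Jensen's inequality, the mean squared distance at iteration $k$ is at least $P_k^2$, and the expected excess cost is at least $P_k^2/2$. Neither lower bound involves $n$ or $\epsilon_1$.

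\subsection{Results}
For a concrete failure, take $\rho=h=\epsilon_1=1$, $n=100$, and $\varepsilon=0.1$. For all $k\le T$, we have $P_k\ge1-(T-1)/T^2\ge3/4$. The left-hand sides of~\eqref{eqn:cost} and~\eqref{eqn:dist} are thus at least $9/32$ and $9/16$ for every $T$. The right-hand sides are $0.1072$ and $0.0538$. A similar failure occurs for every $\rho$.

\begin{theorem}\label{tho:lower}
For every $\rho>0$ there is $h\in[1,2]$ such that $P_k^2\ge\exp(-13\rho^{1/3})$ for all $T$ and all $k\le T$. Consequently, if $0<\varepsilon<1/2$ and
\begin{align*}
\rho<13^{-3}\ln^3\big(1/(2\varepsilon)\big),
\end{align*}
then, for all sufficiently large $n$, both~\eqref{eqn:cost} and~\eqref{eqn:dist} fail on this instance for every $T$.
\end{theorem}

\begin{proof} See Appendix~\ref{proof:lower}.
\end{proof}

\begin{remark}[Tuning $\rho$ to the Cost]
Choosing $\rho$ with full knowledge of $f$ does not help. Use the instance above in each of two coordinates, with $h=1$ and $h=\sqrt2$. For any $\rho>0$, one of the two values of $h\rho$ is not an integer, so in that coordinate $P_k$ never vanishes. Moreover, $P_k\ge1-h\rho/T\ge1/2$ once $T\ge2h\rho$. Hence $\inf_{T,k}P_k^2>0$, and both bounds fail for small $\varepsilon$ and large $n$.
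\end{remark}

\begin{remark}[The Gap in the Original Argument]
Appendix~B of~\cite{wu} deduces from $\sum_k\rho_k=\infty$ that a stopping index $k_0$ is finite, and then uses $k_0\le T$. This does not follow, because the steps, and with them $k_0$, depend on $T$. That appendix also omits the factor $p$ in~\eqref{eqn:noise} and a factor $\lambda/2$ on the noise term. Our choices of $T$ absorb both, which is why the printed constants survive.
\end{remark}

\section{Discussion, Conclusions, and Future Research}\label{sec:conclusions}
The main theorem of~\cite{wu} is false for a fixed step-size constant. For a sufficiently large one, it follows from a single recursion for the mean squared distance. The necessary and sufficient worst-case growth of that constant is $\log^3(1/\varepsilon)$. The inverse-square law itself is valid, and Algorithm~\ref{alg:geo} attains it under the same privacy guarantees. We have not considered the separate result of~\cite{wu} for non-smooth costs. Two questions remain:
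\begin{itemize}
\item The constant in Theorem~\ref{tho:sharp} is exponential in $\kappa^2$ and is too large for practical forecasts. What is the correct dependence on $\kappa$ and $p$?
\item Theorem~\ref{tho:lower} shows when the bounds~\eqref{eqn:cost} and~\eqref{eqn:dist} can hold, but not that they are attained. What is the least excess cost of Algorithm~\ref{alg:wu} when $\rho$ and $T$ are both tuned to $V$?
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{tho:privacy}}\label{proof:privacy}
Condition on the noise of the other owners. Then $\theta[k]$ is determined by the earlier responses of owner $\ell$. Given these, replacing one record moves the average in~\eqref{eqn:response} by at most $2\Xi/n_\ell$ in the $1$-norm. By the triangle inequality, the conditional Laplace density of the $k$th response changes by a factor of at most $\exp(\alpha_k\epsilon_\ell)$. Multiplying over $k$ and integrating proves the claim.

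\section{Proof of Theorem~\ref{tho:main}}\label{proof:main}
Let $r_k:=\E\{\|\theta[k]-\theta^*\|_2^2\}$. Smoothness gives $f(\theta)-f(\theta^*)\le\frac\lambda2\|\theta-\theta^*\|_2^2$, and $L\le\lambda$. So both~\eqref{eqn:cost} and~\eqref{eqn:dist} hold at any $k$ with
\begin{align}\label{eqn:target}
r_k\le\beta:=\frac{2\rho V}{L\lambda}+\frac{\varepsilon}{4\lambda}.
\end{align}
Since $\nabla f(\theta^*)=0$, Assumption~\ref{assum:f} gives $\nabla f(\theta)^\top(\theta-\theta^*)\ge L\|\theta-\theta^*\|_2^2$ and $\|\nabla f(\theta)\|_2\le\lambda\|\theta-\theta^*\|_2$. Subtract $\theta^*$ from~\eqref{eqn:update}, expand the square, and use~\eqref{eqn:noise}:
\begin{align}\label{eqn:step}
r_{k+1}\le(1-2L\rho_k+\lambda^2\rho_k^2)\,r_k+pV\rho_k^2/\alpha_k^2.
\end{align}

Let $\rho\ge c_0$. The choice of $T$ gives $c:=\rho/T^2\in[c_0/4,c_0]$. As $\rho_k=c/k\le L/\lambda^2$, the bracket in~\eqref{eqn:step} is at most $1-L\rho_k\le e^{-Lc/k}\le1$. The last term equals $pc\rho V/k^2$. From $\sum_{k<T}1/k\ge\ln T$ and $\sum_k1/k^2\le2$, we obtain
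\begin{align*}
r_T\le R^2T^{-Lc}+2pc\rho V\le R^2\Big(\frac{c_0}{\rho}\Big)^{Lc_0/8}+\frac{2\rho V}{L\lambda}.
\end{align*}
This is at most $\beta$ for all $\rho\ge\rho_0:=c_0(1+4\lambda R^2/\varepsilon)^{8/(Lc_0)}$, which proves the theorem.

\section{Proof of Theorem~\ref{tho:sharp}}\label{proof:sharp}
Put $A:=2\lambda^2/L$, $\gamma:=L/A=1/(2\kappa^2)$, $K:=e^{1/\gamma}$, and $a:=A\rho/T^2$, so that $A\rho_k=a/k$. The hypotheses read $A\rho\ge256K^6\Lambda^3$ and $T=\lceil K(2A\rho)^{1/3}\rceil$. Rounding up at most doubles a number that is at least one. Hence
\begin{align*}
a^3\ge\frac{A\rho}{256K^6}\ge\Lambda^3,\qquad \frac Ta=\frac{T^3}{A\rho}\ge2K^3.
\end{align*}
In particular, $a\ge\Lambda\ge1$ and $T\ge K^3(a+1)$.

As with the stopping index of~\cite{wu}, suppose that the target is never reached, that is, $r_k>\beta$ for all $k\le T$. Since $a\ge p\lambda$,
\begin{align*}
pVT^2=pA\rho V/a\le A\rho V/\lambda\le\lambda^2\beta<\lambda^2r_k.
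\end{align*}
The noise in~\eqref{eqn:step} can therefore be moved into the bracket:
\begin{align*}
r_{k+1}\le\phi(a/k)\,r_k,\qquad\phi(u):=1-2\gamma u+\gamma u^2.
\end{align*}
For $u\ge1$, we have $\phi(u)\le1-\gamma+\gamma u^2\le u^2$. For $0\le u\le1$, we have $\phi(u)\le1-\gamma u\le e^{-\gamma u}$. Let $m:=\lfloor a\rfloor$. Then $a^m/m!\le e^a$ and $\sum_{m<k<T}1/k\ge\ln(T/(m+1))\ge3/\gamma$, so
\begin{align*}
r_T\le R^2\Big(\frac{a^m}{m!}\Big)^2e^{-3a}\le R^2e^{-a}\le\frac{\varepsilon}{4\lambda}\le\beta.
\end{align*}
This is a contradiction. Thus~\eqref{eqn:target} holds for some $k\le T$.

\section{Proof of Theorem~\ref{tho:fixed}}\label{proof:fixed}
Inequality~\eqref{eqn:step} holds for arbitrary positive steps and shares. For Algorithm~\ref{alg:geo}, its bracket is $1-\kappa^{-2}\le q^3$. Unrolling it with $j=T-1-k$ gives
\begin{align*}
r_T&\le q^{3(T-1)}R^2+\frac{pVL^2}{\lambda^4}\sum_{j\ge0}\frac{q^{3j}}{(1-q)^2q^{2j}}\\
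&\le e^{-(T-1)/\kappa^2}R^2+\frac{27p\kappa^3V}{L\lambda}.
\end{align*}
For the stated $T$ and $\rho$, this yields~\eqref{eqn:target} at $k=T$.

\section{Proof of Theorem~\ref{tho:lower}}\label{proof:lower}
If $\rho<1$, take $h=1$. Otherwise choose $h\in[1,2]$ with $h\rho\in\mathbb{Z}+\frac12$, which is possible because $[\rho,2\rho]$ has length at least one. Put $z:=(2h\rho)^{1/3}$ and $b:=h\rho/T^2$. The factors of~\eqref{eqn:product} are $1-b/j$ for $j<k\le T$. We split them into two groups.

First consider the indices with $jT^2\ge z^3$. For these, $2b/j\le\min\{1,z^3/j^3\}$, and so $1-b/j\ge e^{-2b/j}$. Their product is at least
\begin{align*}
\exp\Big(-\int_0^\infty\min\{1,z^3/t^3\}\,\mathrm{d}t\Big)=e^{-3z/2}.
\end{align*}

The remaining indices, if any, are $1,\dots,m$, where $m^3<mT^2<z^3$. They occur only when $\rho\ge1$, because $T\ge2$ forces $2h\rho>4$. Order the distances $|j-b|$, $1\le j\le m$, as $d_0\le\dots\le d_{m-1}$. Since $h\rho\in\mathbb{Z}+\frac12$, we have $d_0\ge1/(2T^2)$. Since $i+1$ distinct integers lie within $d_i$ of $b$, we have $d_i\ge i/2$. Therefore
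\begin{align*}
\prod_{j=1}^m\Big|1-\frac bj\Big|=\frac{d_0\cdots d_{m-1}}{m!}\ge\frac{2^{-m}}{mT^2}\ge\frac{2^{-z}}{z^3}\ge e^{-5z/2},
\end{align*}
where the last step uses $z\le e^{z/2}$.

Together, the two groups give $|P_k|\ge e^{-4z}$. As $z\le(4\rho)^{1/3}$ and $8\cdot4^{1/3}<13$, we get $P_k^2\ge\exp(-13\rho^{1/3})$.

Under the stated condition on $\rho$, this lower bound exceeds $2\varepsilon$. The left-hand sides of~\eqref{eqn:cost} and~\eqref{eqn:dist} then exceed $\varepsilon$ by a margin independent of $n$ and $T$. The right-hand sides do not involve $T$, and they tend to $\varepsilon$ and $\varepsilon/4$ as $n\to\infty$. Both inequalities therefore fail for all large $n$ and every $T$.

\end{document}
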